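# An exact Wishart factorization and the sine law for Maronna's M-estimator of a high-rank signal in elliptical noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations $y_i=A_Ns_i+\sqrt{\tau_i}\,w_i\in\mathbb C^N$ of a Gaussian signal of any rank in white compound-Gaussian noise. Maronna's estimator of such data is known to be close in norm to a weighted sample covariance matrix, but this approximation does not resolve individual eigenvalue spacings. We prove that, for all $n>N$, its eigenvalues have *exactly* the law of those of a Wishart matrix with an independent random population covariance, which we give explicitly. The same holds for every affine equivariant scatter estimator. When $N$ and $n$ grow proportionally, it follows that the limiting spectrum of Maronna's estimator is a Marchenko–Pastur transform and that its bulk eigenvalues converge to the sine process. We also show that the factorization can fail in coloured noise.

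## 1. Introduction

Many detection and estimation methods in array processing use the eigenvalues of a covariance estimate. For i.i.d. Gaussian data the sample covariance matrix is Wishart, and its eigenvalues are understood at every scale. In impulsive noise one prefers a robust estimator such as Maronna's [12]. This estimator is defined implicitly, and much less is known about it.

Couillet, Pascal and Silverstein [6] showed that in pure elliptical noise it is asymptotically a weighted sample covariance matrix. Zhang, Cheng and Singer [18] treated Tyler's estimator. Kammoun and Alouini [9] allowed a Gaussian signal of rank proportional to $N$. Quantitative versions in related models are due to Louart and Couillet [11] and to Romanov, Kur and Nadler [14]. All these works replace the data-dependent weights by deterministic ones, with errors of order $n^{-1/2}$ at best, whereas the eigenvalues are spaced by $1/n$. Moreover, the approximating matrix of [9] has a non-separable variance profile, so Wishart theory does not apply to it directly.

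We ask whether an approximation is needed at all: *are the eigenvalues of Maronna's estimator, in the presence of a high-rank signal, those of the sample covariance matrix of some Gaussian population?*

We show that they are, at every finite size, provided the population covariance is allowed to be random. This covariance is the estimator itself, evaluated at an explicit auxiliary sample. The identity needs no condition on the signal, the textures or the weight function. It converts the macroscopic theorem of [9] into a microscopic one.

Without signal, the identity reduces to the classical independence of $GG^*$ and the row space of a standard Gaussian matrix $G$ (see [13]). With unequal covariances, exact eigenvalue formulas are known for sums of two Wishart matrices [1, 10]. For the unweighted sample covariance matrix, the limiting Marchenko–Pastur form is close to an identity of Benaych-Georges [4]. The idea of deriving local statistics from a Gaussian component is due to Johansson [8] (see also [3]), and the limit theorem that we use for this step is Shcherbina's [15]. Our contribution is to find such a component inside a nonlinear estimator. The auxiliary Proposition 4.3 was suggested by an analogy with the monotone column permanent theorem [5].

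*Notations:* The eigenvalues of a Hermitian matrix $X$ are $\lambda_1(X)\le\lambda_2(X)\le\cdots$, and $F^X$ is their empirical distribution. We write $X\prec X'$ when $X'-X$ is positive definite. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. The Marchenko–Pastur law of ratio $c$ is $\pi_c$, and $\boxtimes$ is free multiplicative convolution. The sine process is the determinantal process with kernel $\sin\pi(x-y)/(\pi(x-y))$.

## 2. Assumptions and Main results

We observe $Y=[y_1,\dots,y_n]$, where
$$y_i=A_Ns_i+\sqrt{\tau_i}\,w_i$$
and $A_N\in\mathbb C^{N\times K}$ is deterministic. Put $B_N=A_NA_N^*$, $b_k=\lambda_k(B_N)$ and $T=\operatorname{diag}(\tau_1,\dots,\tau_n)$.

**Assumption A-1.** We have $n>N$. The vectors $s_i\sim\mathcal{CN}(0,I_K)$ and $w_i\sim\mathcal{CN}(0,I_N)$ are all independent. The textures $\tau_i>0$ are deterministic, or random and independent of these vectors.

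A *scatter estimator* is a Borel map $C$ from $N\times n$ matrices of rank $N$ to positive definite matrices, such that $C(MY)=MC(Y)M^*$ for every invertible $M$. The main example is Maronna's estimator $\hat C_N$, the solution of
$$\hat C_N=\frac1n\sum_{i=1}^n u\Big(\frac1Ny_i^*\hat C_N^{-1}y_i\Big)y_iy_i^* .$$
We set $\hat C_N=YY^*/n$ if there is no unique solution. Equivariant versions of Tyler's estimator, of S-estimators and of the minimum covariance determinant are other examples.

The remaining assumptions are used only for asymptotic statements.

**Assumption A-2.** $N/n\to c\in(0,1)$.

**Assumption A-3.** The function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)=xu(x)$ is $C^1$ with $\phi'>0$, and its limit at infinity satisfies $1<\phi_\infty<1/c$.

**Assumption A-4.**

i) $\sup_N\|B_N\|<\infty$ and $F^{B_N}\to F^B\neq\delta_0$.

ii) Almost surely $F^T\to\nu$, where $\nu$ has mean one and $\nu(\{0\})<1-1/\phi_\infty$.

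iii) For all $a>a'>0$, $\nu((t,\infty))=o(\phi(at)-\phi(a't))$ as $t\to\infty$.

We now define the auxiliary sample. Let $Q\in\mathbb C^{N\times n}$ have orthonormal rows, and let the rows of $Q_\perp$ complete them to an orthonormal basis. Put
$$\Sigma=B_N+QTQ^*,\qquad \Gamma=Q_\perp\big(T-TQ^*\Sigma^{-1}QT\big)Q_\perp^*\succ0,$$
$$Z=\sqrt n\,\Sigma^{-1/2}(B_NQ+QT),\qquad p(Q)=\frac{\prod_{k=1}^N\det(b_kI_{n-N}+\Gamma)}{(\det\Sigma)^{n-N}} .$$

**Theorem 2.1 (Exact factorization).** *Let A-1 hold and condition on the textures. Then $p$ is a probability density with respect to the uniform law of $Q$. Draw $Q$ from it, and let $W=\frac1nGG^*$, where $G$ is an independent $N\times n$ standard Gaussian matrix. Then*
$$Y^*Y\overset{d}{=}Z^*WZ .$$
*For every scatter estimator $C$, the eigenvalues of $C(Y)$ have the same joint law as those of*
$$\Xi^{1/2}W\,\Xi^{1/2},\qquad \Xi=C(Z).$$

Given $\Xi$, the last matrix is the sample covariance matrix of $n$ independent $\mathcal{CN}(0,\Xi)$ vectors. Hence any event about eigenvalues that has probability at most $\alpha$ for all such sample covariance matrices also has probability at most $\alpha$ for $C(Y)$, however impulsive the noise.

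**Theorem 2.2 (Local statistics).** *Let A-1 and A-2 hold, and let $C_N$ be scatter estimators. Assume that*

*(a) with probability tending to one, the spectrum of $C_N(Y)$ lies in a fixed compact subset of $(0,\infty)$;*

*(b) $F^{C_N(Y)}$ converges weakly in probability to a deterministic law $F$.*

*Then the following hold.*

*i) $F=\pi_c\boxtimes\mu$ for a unique probability measure $\mu$ with compact support in $(0,\infty)$. In particular, $F$ has a continuous density $\rho$, which is analytic where it is positive.*

*ii) For every $x$ with $\rho(x)>0$, the points $N\rho(x)\big(\lambda_k(C_N(Y))-x\big)$, $1\le k\le N$, converge in law to the sine process.*

To apply this to $\hat C_N$ we recall the main result of [9]. Let $g(x)=x/(1-c\phi(x))$, $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$. The function $v$ is non-increasing, and $\psi$ is increasing and bounded. Let $(\chi,\gamma)$ be the unique positive solution of
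$$\chi=\int\frac{b\,F^B(db)}{h(b)},\quad \gamma=\int\frac{F^B(db)}{h(b)},\quad h(b)=\int\frac{v(\chi+\gamma t)(b+t)}{1+c\psi(\chi+\gamma t)}\,\nu(dt),\tag{2.1}$$
and put $\omega(t)=v(\chi+\gamma t)$. Call the noise *spherical* if the $w_i$ are uniform on the sphere of radius $\sqrt N$ instead of Gaussian. For spherical noise and under A-2 to A-4, [9, Corollary 2.3] states that almost surely
$$\|\hat C_N-S_N\|\to0,\qquad S_N=\frac1n\sum_{i=1}^n\omega(\tau_i)\,y_iy_i^*.\tag{2.2}$$

**Corollary 2.3.** *Under A-1 to A-4, both conclusions of Theorem 2.2 hold for $\hat C_N$. They also hold for spherical noise if the $\tau_i$ are i.i.d. with law $\nu$ and $\log\tau_1$ has a density with finite Fisher information.*

*Proof.* The noise of A-1 is spherical noise with textures $\tau_i'=\tau_i\|w_i\|^2/N$, and $\max_i|\tau'_i/\tau_i-1|\to0$ almost surely. Since $\omega(t)$ is non-increasing and $t\omega(t)$ is increasing, we also have $\max_i|\omega(\tau'_i)/\omega(\tau_i)-1|\to0$. By (2.2), it therefore suffices to check (a) and (b) for $S_N$ under A-1, conditionally on the textures.

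In an eigenbasis of $B_N$ we have $S_N=XX^*/n$, where the $X_{ki}$ are independent Gaussian variables of variance $\omega(\tau_i)(b_k+\tau_i)$. This is a continuous function of $(b_k,\tau_i)$, bounded by $u(0)\|B_N\|+\sup\psi/\gamma$. The moment method for variance profiles [16] gives (b).

The upper bound in (a) follows from Theorem 2.1, Lemma A.2 and Lemma 4.1 i). For the lower bound, A-4 ii) provides $t_0>0$ with $\nu((t_0,\infty))>1/\phi_\infty>c$. Discard the samples with $\tau_i\le t_0$, which decreases $S_N$, and apply the same results to the remaining ones. The population covariance is then at least $t_0\omega(t_0)I_N$, and the aspect ratio stays bounded away from one.

The statement for spherical noise follows from Lemma A.3. ∎

The whiteness of the noise cannot be dropped.

**Theorem 2.4 (Coloured noise).** *Let $c$ and $u$ satisfy A-2 and A-3. There are two-valued textures and diagonal matrices $B_N,\Omega_N$, with spectra in a fixed compact subset of $(0,\infty)$, with the following property. For*
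$$y_i=B_N^{1/2}s_i+\sqrt{\tau_i}\,\Omega_N^{1/2}w_i,$$
*the law $F^{\hat C_N}$ converges in probability to a limit that is not $\pi_c\boxtimes\mu$ for any compactly supported $\mu$. For large $N$, the eigenvalues of $\hat C_N$ are then not distributed as those of $\Xi^{1/2}W\Xi^{1/2}$ for any $\Xi$ independent of $W$.*

We do not treat the spectral edges, real-valued data, or local statistics for spherical noise with deterministic radii.

## 3. Numerical analysis

The following values are computed from the formulas, and no simulation is involved. We take the parameters $c=1/3$, $K=N/2$ and $u(t)=3/(2t+1)$ of [9], with
$$\nu=\tfrac12\delta_{2/21}+\tfrac12\delta_{40/21},\qquad F^B=\tfrac12\delta_0+\tfrac12\delta_{835/861}.$$
The solution of (2.1) is $\chi=10/21$, $\gamma=2$, and the two weights are $3/2$ and $1/2$. By Lemma A.2, $\mu$ gives mass $1/2$ to each of the intervals $[1/7,\,20/21]$ and $[825/574,\,131/82]$.

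Comparing second moments in $F=\pi_c\boxtimes\mu$ gives, for $b\sim F^B$ and $\tau\sim\nu$,
$$\operatorname{Var}\mu=(\mathbb E\,\omega(\tau))^2\operatorname{Var}b+c\operatorname{Var}\big(\omega(\tau)(\mathbb Eb+\tau)\big)\approx0.2351+0.0088 .$$
The first term is the spectral variance of $\mathbb ES_N$. A method that inverts the Marchenko–Pastur map can thus be applied to $\hat C_N$, but it recovers $\mu$, which is more dispersed than the spectrum of $\mathbb ES_N$.

## 4. Proofs

### 4.1. Heuristic Analysis

This subsection explains where $Z$ comes from. Suppose first that $B_N=0$. Then
$$Y=GT^{1/2}=W^{1/2}Z_0,\qquad Z_0=W^{-1/2}GT^{1/2},$$
and $Z_0$ is independent of $W$. Equivariance gives $C(Y)=W^{1/2}C(Z_0)W^{1/2}$. Also $\frac1nZ_0^*Z_0=T^{1/2}PT^{1/2}$ for a projection $P$ of rank $N$, so the $N$ largest eigenvalues of $\frac1nZ_0^*Z_0-T$ are exactly zero.

With a signal this independence is lost. One may still look for a sample $Z$ such that the $N$ largest eigenvalues of $\frac1nZ^*Z-T$ are exactly $b_1,\dots,b_N$. Since $Z^*Z$ has rank $N$, it is then determined by the corresponding eigenvectors, and this leads to the definition in Section 2. Indeed, in the basis $(Q,Q_\perp)$ the matrix $B_NQ+QT$ has blocks $(\Sigma,\ QTQ_\perp^*)$, which gives the exact identity
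$$\tfrac1nZ^*Z-T=Q^*B_NQ-Q_\perp^*\Gamma Q_\perp .\tag{4.1}$$
The natural guess for the law of $Z^*Z$ comes from Lebesgue measure restricted by the $N$ equations $\det(\frac1nZ^*Z-T-b_kI_n)=0$. We now prove that this guess is correct.

### 4.2. Rigorous Proofs

#### 4.2.1. Preliminary Results

**Wishart matrices.** We use the following published results.

**Lemma 4.1.** *Let A-2 hold. Let $\Xi_N$ be deterministic, with spectra in a fixed compact subset of $(0,\infty)$ and $F^{\Xi_N}\to\mu$.*

*i) [2] Almost surely, the extreme eigenvalues of $W$ tend to $(1\pm\sqrt c)^2$, and the spectral distribution of $\Xi_N^{1/2}W\Xi_N^{1/2}$ tends to $\pi_c\boxtimes\mu$. For any compactly supported law $\mu'$ on $[0,\infty)$, the $k$-th moment of $\pi_c\boxtimes\mu'$ equals that of $\mu'$ plus a polynomial with non-negative coefficients in the lower moments of $\mu'$.*

*ii) [17] For any law $\mu'$ on $[0,\infty)$, the law $\pi_c\boxtimes\mu'$ has a continuous density on $(0,\infty)$, which is analytic where it is positive.*

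*iii) [15] Let $\rho$ be the density of $\pi_c\boxtimes\mu$ and let $\rho(x)>0$. The correlation functions of the points $N\rho(x)(\lambda_k(\Xi_N^{1/2}W\Xi_N^{1/2})-x)$ converge to those of the sine process. In particular, these points converge in law to that process.*

**Delta measures.** Let $dx$ be a smooth positive measure on a manifold. Let $f_1,\dots,f_m$ be smooth real functions whose differentials are independent on their common zero set. The Gelfand–Leray measure $\prod_i\delta(f_i)\,dx$ is the vague limit of $(2\epsilon)^{-m}1_{\{\max_i|f_i|<\epsilon\}}\,dx$ as $\epsilon\to0$ [7, Chapter III].

This measure depends only on the zero set and on the differentials of the $f_i$ there. It obeys the usual rules for changes of variables and iterated integration, and $\delta(af_i)=|a|^{-1}\delta(f_i)$ for a smooth non-vanishing function $a$. Below, "const" denotes a positive number that depends only on the dimensions.

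**Lemma 4.2.** *Let $M_1\prec\dots\prec M_m$ and $H$ be $m\times m$ Hermitian matrices with $\det(H-M_i)=0$ for all $i$. Then $\lambda_i(H-M_i)=0$ and this eigenvalue is simple. In particular, $M_1\preceq H\preceq M_m$. Moreover, the differentials of the $m$ functions $\det(\,\cdot-M_i)$ at $H$ are independent.*

*Proof.* For each $j$, the number $\lambda_j(H-M_i)$ is strictly decreasing in $i$, so it vanishes for at most one $i$. Each $i$ needs at least one vanishing eigenvalue, so it has exactly one. The index of that eigenvalue increases with $i$, and therefore equals $i$.

The $i$-th differential is thus a non-zero multiple of $E\mapsto x_i^*Ex_i$, where $x_i$ spans $\ker(H-M_i)$. It suffices to show that these kernels are linearly independent.

Suppose that $x_i\in\ker(H-M_i)$ and $\sum_ix_i=0$, and put $z_j=x_1+\dots+x_j$. Since $x_l^*M_ix_i=x_l^*Hx_i=x_l^*M_lx_i$, we have
$$0=\sum_{l<i}x_l^*(M_i-M_l)x_i=-\sum_{j=1}^{m-1}z_j^*(M_{j+1}-M_j)z_j .$$
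Hence every $z_j$ vanishes, and so does every $x_i$. ∎

**An integral over the unitary group.** Let $V=[v_1,\dots,v_m]$ be Haar distributed on $U(m)$, and put
$$\mathcal I_m(M_1,\dots,M_m)=\mathbb E\exp\Big(-\sum_{i=1}^mv_i^*M_iv_i\Big).$$
This function is symmetric in its arguments. When the $M_i$ are multiples of one matrix, it is the Harish-Chandra–Itzykson–Zuber integral.

**Proposition 4.3.** *For $m\times m$ Hermitian matrices $M_1\prec\dots\prec M_m$,*
$$\mathcal I_m(M_1,\dots,M_m)=\mathrm{const}\int e^{-\operatorname{Tr}H}\prod_{i=1}^m\delta\big(\det(H-M_i)\big)\,dH,\tag{4.2}$$
*where $dH$ is Lebesgue measure on Hermitian matrices.*

The next lemma is used both in the proof of this proposition and in that of Theorem 2.1. Let $\sigma$ be the image of Lebesgue measure on the $n\times m$ matrices $L$ of rank $m$ under $L\mapsto LL^*$.

**Lemma 4.4.** *Assume (4.2) for a given $m$, and let $n>m$. Let $X\in\mathbb C^{n\times m}$ have independent columns $\mathcal{CN}(0,M_k)$, where $0\prec M_1\prec\dots\prec M_m$ are $n\times n$. Then*
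$$\mathrm{const}\prod_{k=1}^m\delta\big(\det(J-M_k)\big)\,\sigma(dJ)\tag{4.3}$$
*is a probability measure. If $J$ has this law and $G'$ is an independent $n\times n$ standard Gaussian matrix, then $XX^*\overset d=J^{1/2}G'G'^*J^{1/2}$.*

*Proof.* Let $V$ be an independent Haar unitary matrix. The density of $XV^*$ at a point $X$ is
$$\pi^{-nm}\Big(\prod_k\det M_k\Big)^{-1}\mathcal I_m(X^*M_1^{-1}X,\dots,X^*M_m^{-1}X).$$
For $X$ of rank $m$, the arguments of $\mathcal I_m$ are positive definite and strictly ordered. By (4.2) and Lemma 4.2, the law of $XV^*$ is therefore the $X$-marginal of the following probability measure on pairs $(X,H)$ with $H\succ0$:
$$\mathrm{const}\;e^{-\operatorname{Tr}H}\prod_{k=1}^m\frac{\delta\big(\det(H-X^*M_k^{-1}X)\big)}{\det M_k}\,dH\,dX .$$
Substitute $X=LH^{1/2}$, so that $dX=(\det H)^n\,dL$. Schur's determinant identity gives
$$\det M_k\,\det(H-X^*M_k^{-1}X)=\det H\,\det(M_k-LL^*).$$
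The measure becomes
$$\mathrm{const}\;\Big[e^{-\operatorname{Tr}H}(\det H)^{n-m}\,dH\Big]\Big[\prod_{k=1}^m\delta\big(\det(LL^*-M_k)\big)\,dL\Big].$$
The constraints still have independent differentials, since we have only changed variables and multiplied them by non-vanishing functions.

Thus $H$ and $L$ are independent, and $H$ is a standard complex Wishart matrix with $n$ degrees of freedom. The map $L\mapsto J=LL^*$ is a proper submersion onto the positive semidefinite matrices of rank $m$, so $J$ has the law (4.3). Finally, $XX^*\overset d=LHL^*$. Given $L$, this matrix is the sum of the outer products of $n$ independent $\mathcal{CN}(0,J)$ vectors. ∎

*Proof of Proposition 4.3.* The case $m=1$ is immediate. Assume the result for $m$, and take $M_0\prec M_1\prec\dots\prec M_m$ of size $m+1$. Adding a Hermitian matrix $E$ to all of them multiplies both sides of (4.2) by $e^{-\operatorname{Tr}E}$. We may therefore assume that $M_0=0$.

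Apply Lemma 4.4 with $n=m+1$. By Lemma A.1, $\sigma=\mathrm{const}\,\delta(\det J)\,dJ$ on the positive semidefinite matrices of rank $m$. By Lemma 4.2, every common zero of the $m+1$ determinants is such a matrix. Hence $J$ has the law
$$\mathrm{const}\prod_{k=0}^m\delta\big(\det(J-M_k)\big)\,dJ .$$

Let $V$ now be an independent Haar matrix in $U(m+1)$. The square matrices $[0,X]V^*$ and $J^{1/2}G'$ are invariant in law under right multiplication by unitary matrices. By polar decomposition, the law of a random matrix $R$ with this invariance is determined by that of $RR^*$. So the two matrices have the same law.

We compute $\mathbb E\exp(2\mathrm i\operatorname{Re}\operatorname{Tr}R)$ for each of them, integrating the Gaussian variables first. This gives $\mathcal I_{m+1}(M_0,\dots,M_m)=\mathbb E\,e^{-\operatorname{Tr}J}$, which is (4.2) in dimension $m+1$. ∎

#### 4.2.2. Proof of the Main Theorems

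**Proof of Theorem 2.1: Exact Factorization.** A unitary change of basis in $\mathbb C^N$ makes $B_N=\operatorname{diag}(b_1,\dots,b_N)$. The law of $Y$ is continuous in $B_N$, and $p$ and $Z$ are jointly continuous in $(B_N,Q)$. We may therefore assume that $0<b_1<\dots<b_N$.

The columns of $Y^*$ are independent, with covariances $M_k=T+b_kI_n$. We apply Lemma 4.4 with $m=N$. Given $Z$, the matrix $Z^*WZ$ is the sum of the outer products of $n$ independent $\mathcal{CN}(0,Z^*Z/n)$ vectors. It thus suffices to show that $p$ is a probability density and that $Z^*Z/n$ has the law (4.3).

Let $J$ be in the support of (4.3). The matrix $J-T$ has the eigenvalues $b_1,\dots,b_N$. It is negative definite on $\ker J$, so its other $n-N$ eigenvalues are negative. Hermitian matrices near this support can therefore be written
$$J=T+Q^*\operatorname{diag}(\beta)\,Q-Q_\perp^*\Gamma'Q_\perp,\qquad 0<\beta_1<\dots<\beta_N,\quad\Gamma'\succ0 .$$
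The rows of $Q$ are determined up to phases, which affect neither $p$ nor $Z^*Z$. We choose these phases and $Q_\perp$ smoothly in each chart. Let $\Delta$ denote the Vandermonde determinant and $dQ$ the uniform law. Weyl's integration formula, applied to $J-T$ and to $\Gamma'$, gives
$$dJ=\mathrm{const}\;\Delta(\beta)^2\prod_{k=1}^N\det(\beta_kI+\Gamma')^2\;d\beta\,d\Gamma'\,dQ .$$

Write $\Sigma_\beta$ and $\Gamma_\beta$ for $\Sigma$ and $\Gamma$ with $B_N$ replaced by $\operatorname{diag}(\beta)$. In the basis $(Q,Q_\perp)$, the upper left block of $J$ is $\Sigma_\beta$, and its Schur complement is $\Gamma_\beta-\Gamma'$.

We may use Lemma A.1 in this basis although the basis depends on $J$. Indeed, the Schur complement of a matrix of rank $N$ vanishes in every basis where it is defined. Its differential at such a matrix is therefore the same whether the basis moves with $J$ or is kept fixed. Integrating out $\Gamma'$, we obtain
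$$\sigma(dJ)=\mathrm{const}\;\frac{\Delta(\beta)^2\prod_k\det(\beta_kI+\Gamma_\beta)^2}{(\det\Sigma_\beta)^{n-N}}\;d\beta\,dQ .$$

On the matrices of rank $N$ we have
$$|\det(J-T-b_kI_n)|=\det(b_kI+\Gamma_\beta)\prod_{l=1}^N|\beta_l-b_k| .$$
The $N$ delta functions in (4.3) therefore set $\beta=b$ and divide the density by $\Delta(b)^2\prod_k\det(b_kI+\Gamma)$. What remains is $\mathrm{const}\;p(Q)\,dQ$, and $J=Z^*Z/n$ by (4.1).

The constant does not depend on $T$. For $T=I_n$ we have $\Gamma=I_{n-N}$, $\Sigma=B_N+I_N$ and $p\equiv1$, so the constant is one. This proves that $p$ is a probability density and that $Y^*Y\overset d=Z^*WZ$.

It follows that $UY\overset d=UW^{1/2}Z$ for an independent Haar matrix $U\in U(N)$. By equivariance,
$$UC(Y)U^*\overset d=UW^{1/2}C(Z)W^{1/2}U^*,$$
and the right side has the eigenvalues of $\Xi^{1/2}W\Xi^{1/2}$. ∎

**Proof of Theorem 2.2: Local Statistics.** By Theorem 2.1 we may replace $C_N(Y)$ by $\Xi_N^{1/2}W\Xi_N^{1/2}$, with $\Xi_N$ independent of $W$. No other property of the estimator will be used. We have
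$$\lambda_1(W)\,\lambda_k(\Xi_N)\le\lambda_k(\Xi_N^{1/2}W\Xi_N^{1/2})\le\lambda_N(W)\,\lambda_k(\Xi_N).$$
By (a) and Lemma 4.1 i), some compact interval $\Lambda\subset(0,\infty)$ contains the spectrum of $\Xi_N$ with probability tending to one.

Let $\mathcal P$ be the compact set of laws on $\Lambda$, and let $d$ be a bounded metric for weak convergence. By the moment formula in Lemma 4.1 i), the map $\mu\mapsto\pi_c\boxtimes\mu$ is continuous and injective on $\mathcal P$. It is thus a homeomorphism onto a closed set. Moreover,
$$\mathbb E\,d\big(F^{\Xi^{1/2}W\Xi^{1/2}},\ \pi_c\boxtimes F^{\Xi}\big)\to0$$
uniformly over deterministic $\Xi$ with spectrum in $\Lambda$. Otherwise a subsequence along which $F^\Xi$ converges would contradict Lemma 4.1 i).

By independence and (b), $\pi_c\boxtimes F^{\Xi_N}\to F$ in probability. Hence $F=\pi_c\boxtimes\mu$ for some $\mu\in\mathcal P$, and $F^{\Xi_N}\to\mu$ in probability. The moment formula gives uniqueness, and Lemma 4.1 ii) completes the proof of i).

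Choose $\epsilon_N\to0$ so that, with probability tending to one, $\Xi_N$ belongs to the set $\mathcal G_N$ of matrices $\Xi$ with spectrum in $\Lambda$ and $d(F^\Xi,\mu)\le\epsilon_N$. For a continuous $f\ge0$ with compact support, put
$$\Phi_N(\Xi)=\mathbb E\exp\Big(-\sum_kf\big(N\rho(x)(\lambda_k(\Xi^{1/2}W\Xi^{1/2})-x)\big)\Big).$$
By Lemma 4.1 iii), $\Phi_N$ tends to the Laplace functional of the sine process along every deterministic sequence chosen in the sets $\mathcal G_N$. The convergence is therefore uniform on these sets. Since $0\le\Phi_N\le1$, the expectation $\mathbb E\,\Phi_N(\Xi_N)$ has the same limit. This proves ii). ∎

**Proof of Theorem 2.4: Coloured Noise.** We choose the parameters so that the weighted data matrix is almost block diagonal.

The function $f=\psi/(1+c\psi)=\phi\circ g^{-1}$ increases from $0$ to $\phi_\infty$. Fix $d_1>0$ with $f(d_1)<1$, and take $d_2$ large, so that $f(d_2)>1$. Let $\alpha_1,\alpha_2>0$ satisfy
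$$\alpha_1+\alpha_2=1,\qquad q_1+q_2=1,\qquad\text{where } q_j=\alpha_jf(d_j).$$
These four numbers have positive limits as $d_2\to\infty$. For $k,j\in\{1,2\}$ put
$$e_{kj}=\epsilon+(1-\epsilon)\,\frac{1_{\{k=j\}}}{q_k},\qquad\epsilon=d_2^{-1/2}.$$
Then $\sum_kq_ke_{kj}=\sum_jq_je_{kj}=1$. For large $d_2$ we also have $d_2e_{k2}>d_1e_{k1}$.

Let $\ell_1,\ell_2>0$ be constants to be chosen below. Take $0<t_1<t_2$ with $\alpha_1t_1+\alpha_2t_2=1$, and define $\beta_k,r_k$ by
$$\beta_k+t_jr_k=\ell_kd_je_{kj},\qquad j=1,2.$$
Then $r_k>0$, and $\beta_k>0$ if $t_1$ is small enough. Give the texture $t_j$ to a proportion $\alpha_j$ of the samples. On a proportion $q_k$ of the coordinates, let $B_N$ and $\Omega_N$ have the diagonal entries $\beta_k$ and $r_k$.

The whitened data $\Omega_N^{-1/2}y_i$ satisfy A-1 and A-4 with $F^B=\sum_kq_k\delta_{\beta_k/r_k}$. Put $\chi=\sum_kq_k\beta_k/\ell_k$ and $\gamma=\sum_kq_kr_k/\ell_k$. Then $\chi+\gamma t_j=d_j$, and
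$$h(\beta_k/r_k)=\sum_j\alpha_j\frac{f(d_j)}{d_j}\,\frac{\ell_kd_je_{kj}}{r_k}=\frac{\ell_k}{r_k}.$$
So $(\chi,\gamma)$ solves (2.1). By equivariance and the proof of Corollary 2.3, $\hat C_N$ satisfies (a) and (b). Its limit $F_{d_2}$ is the law associated with the block variance profile $\ell_k\psi(d_j)e_{kj}$.

As $d_2\to\infty$, this profile stays bounded and its off-diagonal blocks tend to zero. The supports of the laws $F_{d_2}$ are thus uniformly bounded. Their moments are polynomials in the profile and the proportions, so $F_{d_2}$ tends to a mixture $F_\infty$ of two dilated Marchenko–Pastur laws. These have ratios $cf(d_1)$ and $c\phi_\infty$, and their scales are proportional to $\ell_1$ and $\ell_2$.

Choose $\ell_2/\ell_1$ so that the right edge of the first law is interior to the support of the second. At that point the density of $F_\infty$ is positive and not differentiable. By Lemma 4.1 ii), $F_\infty$ is not of the form $\pi_c\boxtimes\mu$.

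Suppose that $F_{d_2}=\pi_c\boxtimes\mu_{d_2}$, with $\mu_{d_2}$ compactly supported, along a sequence $d_2\to\infty$. The moments of $\mu_{d_2}$ are at most those of $F_{d_2}$, so the supports of the $\mu_{d_2}$ are uniformly bounded. A limit point $\mu$ would satisfy $F_\infty=\pi_c\boxtimes\mu$, a contradiction. Every sufficiently large $d_2$ therefore gives the required example.

Finally, if the factorization held in this example for infinitely many $N$, the proof of Theorem 2.2 i) would give $F_{d_2}=\pi_c\boxtimes\mu$ with $\mu$ compactly supported. This has just been excluded. ∎

## Appendix: Technical Lemmas

**Lemma A.1.** *Split $J$ into blocks of sizes $m$ and $n-m$ in any orthonormal basis. On the set where $J_{11}\succ0$,*
$$\sigma(dJ)=\mathrm{const}\,(\det J_{11})^{-(n-m)}\,\delta\big(J_{22}-J_{21}J_{11}^{-1}J_{12}\big)\,dJ,$$
*where the delta function acts on all real coordinates of its Hermitian argument. If $n=m+1$, then $\sigma=\mathrm{const}\,\delta(\det J)\,dJ$ on the positive semidefinite matrices of rank $m$.*

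*Proof.* Let $L_1$ consist of the first $m$ rows of $L$, and $L_2$ of the others. Then $J_{11}=L_1L_1^*$, $J_{21}=L_2L_1^*$ and $J_{22}=J_{21}J_{11}^{-1}J_{12}$. For fixed $L_1$ we have $dJ_{21}=(\det J_{11})^{n-m}\,dL_2$. The image of $dL_1$ is $\mathrm{const}\,dJ_{11}$, by the formula for the square complex Wishart density. This proves the first claim. The second follows from $\det J=\det J_{11}\cdot(J_{22}-J_{21}J_{11}^{-1}J_{12})$. ∎

**Lemma A.2.** *Let $D=\operatorname{diag}(d_1,\dots,d_n)\succ0$ and $C(Y)=YDY^*/n$. Then $\Xi=C(Z)$ satisfies*
$$\min_id_i(b_k+\tau_i)\le\lambda_k(\Xi)\le\max_id_i(b_k+\tau_i),\qquad1\le k\le N.$$

*Proof.* Let $J=Z^*Z/n$. By (4.1), $\lambda_{n-N+k}(J-T-b_kI_n)=0$. By Sylvester's law of inertia,
$$\lambda_{n-N+k}\big(D^{1/2}JD^{1/2}-D(T+b_kI_n)\big)=0 .$$
Since $\lambda_{n-N+k}(D^{1/2}JD^{1/2})=\lambda_k(\Xi)$, the claim follows from Weyl's inequalities. ∎

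**Lemma A.3.** *Let A-2 hold. Let the textures be i.i.d. with a fixed law such that $\log\tau_1$ has a density with finite Fisher information. Then the total variation distance between the laws of $Y$ under A-1 and under spherical noise tends to zero.*

*Proof.* The two models differ only in that each $\log\tau_i$ is shifted by an independent copy of $\zeta=\log(\|w_1\|^2/N)$. We have $\mathbb E\zeta=O(N^{-1})$, $\mathbb E\zeta^2=O(N^{-1})$ and $\mathbb E\zeta^4=O(N^{-2})$.

Let $f$ and $f_N$ be the square roots of the densities of $\log\tau_1$ and $\log\tau_1+\zeta$, so that $f_N(t)^2=\mathbb Ef(t-\zeta)^2$. By assumption $f'\in L^2$. Hence $\|f(\cdot-z)-f+zf'\|_2/|z|$ is bounded and tends to zero with $z$. The triangle inequality then gives
$$\|f_N-\tilde f_N\|_2=o(N^{-1/2}),\qquad \tilde f_N=\big(\mathbb E(f-\zeta f')^2\big)^{1/2}.$$

The function $\sqrt N|\tilde f_N-f|$ is bounded by a constant times $|f'|$. It tends to zero where $f>0$, and $f'=0$ almost everywhere on $\{f=0\}$. By dominated convergence, $\|f_N-f\|_2^2=o(1/N)$. The Hellinger distance between the $n$-fold products therefore tends to zero, and so does the total variation distance. ∎
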